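# THE PROJECTION COMPLEXITY OF SEMILINEAR OPTIMAL CONTROL WITH A GENERAL CONVEX CONSTRAINT: MORSE INDEX BOUNDS AND A WEYL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many projections are needed to compute an $\varepsilon$-critical point of a semilinear elliptic tracking problem with distributed control and observation in $n\in\{2,3\}$ space dimensions. The objective is fixed and known. The feasible set is an arbitrary closed convex subset of a given ball and is accessible only through projections. For every Tikhonov parameter $\gamma>0$, the worst-case exponent of $1/\varepsilon$ is smaller than 2. If the tracking term is not convex on the ball, then, as $\gamma\to0$, the optimal exponent is $2-(4+o(1))\gamma^{n/4}/W$ for deterministic and $2-(8+o(1))\gamma^{n/4}/W$ for randomized algorithms. The constant $W$ is given explicitly by the state and the adjoint state. The lower bounds allow exact projections and follow by reduction from a recent theorem of Ou, Paudice, and Wang. The upper bounds tolerate errors that are a small multiple of $\varepsilon$.

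**Key words.** optimal control, inexact projections, oracle complexity, Morse index, Weyl asymptotics

**AMS subject classifications.** 35J61, 35P20, 49M37, 65K05, 90C48, 90C60

## 1. Introduction.

Garreis and Ulbrich [6] developed an inexact trust-region method for minimization over a general closed convex set in a Hilbert space and applied it to semilinear elliptic optimal control. They prove that the criticality measure tends to zero along a subsequence, without giving a rate. Their Cauchy decrease estimate is of the kind that leads to $O(\varepsilon^{-2})$ bounds. Their framework also admits better models and subproblem solvers, and the reduced objective is smooth with a Hessian of the form $\gamma I$ plus a compact operator. One may therefore hope for a much better bound.

We determine how much can be gained by any method that accesses the feasible set only through projections. The worst case is taken over all closed convex subsets of a ball $\mathcal B\subset L^2(\Omega)$. With the state $y_u$, the adjoint state $z_u$, the diffusion coefficient $\kappa$, and the nonlinearity $\varphi$, let

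$$W:=c_n\max_{u\in\mathcal B}\int_\Omega\kappa^{-n/2}\big(1+z_u\varphi''(y_u)\big)_-^{n/4}\,dx,\qquad c_2=\tfrac1{4\pi},\quad c_3=\tfrac1{6\pi^2},\tag{1.1}$$

where $t_\pm=\max\{\pm t,0\}$. If $W=0$, the problem is strongly convex and $O(\log(1/\varepsilon))$ projections suffice. If $W>0$, we prove that the optimal exponents of $1/\varepsilon$ satisfy

$$2-\theta_{\rm det}\sim\frac4W\gamma^{n/4},\qquad 2-\theta_{\rm rand}\sim\frac8W\gamma^{n/4}\qquad(\gamma\to0).\tag{1.2}$$

Thus the exponent 2 can always be improved, but for $W>0$ only slightly when $\gamma$ is small. Randomization asymptotically doubles the improvement. Both objectives tested in [6, sec. 6] have $W>0$ on sufficiently large balls.

Behind (1.2) is a statement about arbitrary $C^2$ objectives: the number of directions of negative curvature along the level sets acts as the dimension of the problem. Near a point with nonzero gradient and nondegenerate tangential Hessian, this number determines the complexity up to logarithms, provided it is at least 4, or at least 6 for randomized algorithms (Corollary 4.5).

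The closest earlier result is due to Hamaguchi, Marumo, and Takeda [7]. They show that deterministic algorithms need $\Omega(\varepsilon^{-2})$ projections for a particular known quadratic, by hiding the chain function of [4] in the boundary of the feasible set. We use the same idea of hiding a function in the boundary. In [7], however, the number of negative eigenvalues grows as $\varepsilon\to0$, which is impossible for a fixed control problem on a ball with $\gamma>0$. Our lower bound applies to every fixed objective with enough negative curvature, and also to randomized algorithms.

We also build on work about an unknown function on a known cube of fixed dimension, a problem studied by Vavasis [12]. Its optimal exponents were recently found in the preprint [9], whose lower bounds we use as a black box. Our algorithms adapt the cut-and-flow method of Bubeck and Mikulincer [3] and the single-grid method of [9]. Eliminating the convex directions by partial minimization is classical [1, 11]. The additional difficulty here is that the negative subspace varies with the control, so that a single reduction to the correct dimension need not exist.

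Section 2 introduces the model problem and the complexity measures. The lower bound is proved in section 3 and the upper bound in section 4. Section 5 applies both to the model problem, using eigenvalue asymptotics from Appendix A.

## 2. Model problem.

We consider

$$\min_{u\in U}J(u)\quad\text{s.t.}\quad u\in K,\qquad\quad\chi(u):=\|u-P_K(u-\tau\nabla J(u))\|,\tag{2.1}$$

where $P_K$ is the projection onto $K$ and $\chi$ is the criticality measure of [6] with a fixed $\tau>0$. A point $u\in K$ is *$\varepsilon$-critical* if $\chi(u)\le\varepsilon$.

*Assumption 2.1.* Throughout the paper:

- $U$ is a real Hilbert space and $\mathcal B\subset U$ is a closed ball of positive radius.
- $K\subset\mathcal B$ is nonempty, closed, and convex.
- $J$ is twice continuously differentiable near $\mathcal B$, and $\|\nabla^2J\|\le M$ on $\mathcal B$.

Constants $c,C>0$ and thresholds for "small $\varepsilon$" may depend on $J$, $\mathcal B$, $\tau$, and the dimension $d$ introduced below. They never depend on $K$, and the constants do not depend on $\varepsilon$.

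**2.1. The tracking problem and its Hessian.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $A=-\operatorname{div}(\kappa\nabla\,\cdot\,)$ with homogeneous Dirichlet conditions, where $\kappa\in L^\infty(\Omega)$ is uniformly positive. Let $\varphi\in C^2(\mathbb R)$ be increasing with $|\varphi''(t)|\le C(1+|t|^{p-3})$ for some $p>3$, where $p\le6$ if $n=3$. Given $f,\hat q\in L^2(\Omega)$ and $\gamma>0$, the *model problem* is (2.1) with $U=L^2(\Omega)$ and

$$J(u)=\tfrac12\|y_u-\hat q\|^2+\tfrac\gamma2\|u\|^2,\qquad Ay_u+\varphi(y_u)=u+f.\tag{2.2}$$

This is the problem of [6, sec. 2] with distributed control and observation. By the formulas given there, $J$ is twice continuously differentiable and

$$\nabla^2J(u)=\gamma I+T_u,\qquad T_u:=G_uV_uG_u,\tag{2.3}$$

where $G_u=(A+\varphi'(y_u))^{-1}$, $z_u=G_u(\hat q-y_u)$, and $V_u=1+z_u\varphi''(y_u)$. The operator $T_u$ is compact, self-adjoint, and independent of $\gamma$.

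**LEMMA 2.2.** *If $u_k\rightharpoonup u$ in $L^2(\Omega)$, then $V_{u_k}\to V_u$ in $C(\overline\Omega)$ and $T_{u_k}\to T_u$ in operator norm. In particular, $\{V_u:u\in\mathcal B\}$ and $\{T_u:u\in\mathcal B\}$ are compact, and $J$ satisfies Assumption 2.1.*

*Proof.* States and adjoint states are continuous on $\overline\Omega$ [8, sec. 1.3]. The difference $y_{u_k}-y_u$ solves $(A+b_k)v=u_k-u$ with a bounded function $b_k\ge0$. Stampacchia's estimate [10] gives $\|v\|_\infty\le C\|u_k-u\|_{W^{-1,4}}$ with $C$ independent of $b_k$. Since $L^2$ embeds compactly into $W^{-1,4}$, the states converge uniformly. The same estimate bounds $G_u:L^2\to L^\infty$ uniformly. The claims now follow from $G_{u_k}-G_u=G_{u_k}(\varphi'(y_u)-\varphi'(y_{u_k}))G_u$. ∎

**2.2. Complexity measures.** An algorithm knows $J$, $\mathcal B$, $\tau$, and $\varepsilon$, and may perform arbitrary computations. It learns about $K$ only by requesting $P_K(w)$ at points $w\in U$ of its choice, and it must return an $\varepsilon$-critical point.

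Let $N_{\rm det}(\varepsilon)$ be the least number of requests with which a deterministic algorithm succeeds for all $K$. Let $N_{\rm rand}(\varepsilon)$ be the infimum of the worst-case expected number of requests over randomized algorithms that succeed with probability at least $2/3$ for each $K$. For $\bullet\in\{{\rm det},{\rm rand}\}$, we write $\theta_\bullet$ for any accumulation point of $\log N_\bullet(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

For the upper bounds we allow, as in [6, (3.15)], approximations satisfying

$$|\tilde J(u)-J(u)|\le\delta,\quad\|\tilde g(u)-\nabla J(u)\|\le\delta,\quad\|\tilde P(w)-P_K(w)\|\le\delta,\quad\tilde P(w)\in K.\tag{2.4}$$

Exact answers satisfy (2.4), so the lower bounds apply to inexact methods as well.

## 3. A lower bound for a fixed objective.

**3.1. Stationary points on a cube.** Let $F$ be differentiable near $[0,1]^d$ with a gradient that is 1-Lipschitz on the cube. A query at $x\in[0,1]^d$ returns $(F(x),\nabla F(x))$. The task is to find $x$ whose *residual* $\operatorname{dist}(-\nabla F(x),\mathcal N(x))$ is at most $\varepsilon$, where $\mathcal N(x)$ is the normal cone of the cube. Let $R^d_{\rm det}(\varepsilon)$ and $R^d_{\rm rand}(\varepsilon)$ be the query complexities of this task, defined as in subsection 2.2. Put

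$$p_d:=2-\frac4{d+1},\qquad q_d:=2-\frac8{d+4}.$$

**THEOREM 3.1** (Ou, Paudice, and Wang [9, Thms. 1 and 2]). *There are $c,\zeta>0$, depending only on $d$, such that for small $\varepsilon$*

$$R^d_{\rm det}(\varepsilon)\ge\frac{c\,\varepsilon^{-p_d}}{\log^\zeta(e/\varepsilon)}\quad(d\ge4),\qquad R^d_{\rm rand}(\varepsilon)\ge\frac{c\,\varepsilon^{-q_d}}{\log^\zeta(e/\varepsilon)}\quad(d\ge6).$$

**3.2. Hiding a function in the feasible set.**

**THEOREM 3.2.** *Let $\bar u$ be an interior point of $\mathcal B$ with $g:=\nabla J(\bar u)\ne0$. Suppose that $\nabla^2J(\bar u)$ is negative definite on a $d$-dimensional subspace of $g^\perp$. Then, for small $\varepsilon$ and $\bullet\in\{{\rm det},{\rm rand}\}$,*

$$R^d_\bullet(C\varepsilon)\le C\log(1/\varepsilon)\,\big(N_\bullet(\varepsilon)+1\big).$$

*Proof.* Given $F$, we construct a set $K$ whose exact projections cost $O(\log(1/\varepsilon))$ queries to $F$ and whose critical points solve the task for $F$. No constant depends on $F$.

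*Normalization.* Query $F$ at 0 and subtract an affine function so that $F(0)=0$ and each $\partial_iF(0)$ is clipped to $[-2\sqrt d,2\sqrt d]$. If coordinate $i$ is changed, the old and the new $\partial_iF$ have the same sign and modulus at least 1 on the whole cube. This coordinate then contributes zero to both residuals or at least 1 to both. Residuals below 1 are therefore unchanged, and we may assume $|\nabla F|\le3d$.

*A locally determined approximation.* Let $\ell=1/\lceil1/\varepsilon\rceil$. Take a smooth tensor-product partition of unity $(\beta_v)$ on the cube, indexed by the grid of width $\ell$, with $\beta_v$ supported in $v+[-\ell,\ell]^d$ and $k$th derivatives of order $\ell^{-k}$. Put

$$F_\ell:=\sum_v\beta_vF_v,\qquad F_v(x):=F(v)+\nabla F(v)\cdot(x-v).$$

For vertices $v,v'$ within $O(\ell)$ of $x$, the affine function $F_v-F_{v'}$ has value $O(\ell^2)$ at $x$ and gradient $O(\ell)$. Differentiating $F_\ell-F_{v'}=\sum_v\beta_v(F_v-F_{v'})$ gives

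$$\|F_\ell\|_{C^2}\le C,\qquad|\nabla F_\ell-\nabla F|\le C\varepsilon.\tag{3.1}$$

A bounded number of queries determines $F_\ell$ exactly on any ball of radius $\ell$.

*The feasible set.* Choose an orthonormal basis $e_1,\dots,e_d$ of the given subspace. Identify $(x,s)\in\mathbb R^d\times\mathbb R$ with $\bar u+\sum x_ie_i+sg/\|g\|$, and let $j(x,s)$ be the value of $J-J(\bar u)$ at this point. Choose $s_0>0$ such that $[-s_0,s_0]^{d+1}$ lies in $\mathcal B$ and $\partial_sj\ge\|g\|/2$ there.

The implicit function theorem gives a $C^2$ function $\sigma$ near 0 with $\sigma(0,0)=0$ and $j(x,\sigma(x,t))=t$. Since $\nabla_xj(0,0)=0$, the matrix

$$\nabla_x^2\sigma(0,0)=-\nabla_x^2j(0,0)/\|g\|$$

is positive definite. Fix a small $\rho>0$ and then a small $\alpha>0$, and set

$$\psi(x):=\sigma\big(x,\alpha F_\ell(x/\rho)\big),\qquad x\in Q:=[0,\rho]^d.$$

By (3.1), $\nabla^2\psi=\nabla_x^2\sigma+O(\alpha/\rho^2)$. Hence $|\psi|<s_0$, $|\nabla\psi|\le C$, and $cI\preceq\nabla^2\psi\preceq CI$. The set

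$$K:=\{(x,s):x\in Q,\ \psi(x)\le s\le s_0\}\subset\mathcal B$$

is compact and convex, and

$$j(x,\psi(x))=\alpha F_\ell(x/\rho).\tag{3.2}$$

*Simulation of a projection.* Given $w\in U$, let $(x_w,s_w)$ be its orthogonal projection onto the affine hull of $K$. Then $P_K(w)=(x^*,s^*)$, where $s^*$ is $s_w$ clipped to $[\psi(x^*),s_0]$ and $x^*$ minimizes

$$\omega(x):=\tfrac12|x-x_w|^2+\tfrac12(\psi(x)-s_w)_+^2\quad\text{over }Q.$$

The gradient of $\omega$ is Lipschitz, and almost everywhere

$$\nabla^2\omega=I+1_{\{\psi>s_w\}}\nabla\psi\nabla\psi^\top+(\psi-s_w)_+\nabla^2\psi.$$

Since $(\psi-s_w)_+$ differs from $(s_w)_-$ by at most $s_0$, we obtain

$$c\,(1+(s_w)_-)I\preceq\nabla^2\omega\preceq C\,(1+(s_w)_-)I.$$

The condition number is thus bounded *independently of $w$*. After $O(\log(1/\varepsilon))$ projected gradient steps on $Q$, each costing $O(1)$ queries, we have a point $x'$ with $|x'-x^*|\le\rho\ell$. Another $O(1)$ queries determine $\omega$ on $\{x\in Q:|x-x'|\le\rho\ell\}$. Its minimizer on this set is exactly $x^*$.

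*Recovery of a stationary point.* Run a projection algorithm on $K$ by this simulation. If its output $u$ is $\varepsilon$-critical, one more projection gives $u'=P_K(u-\tau\nabla J(u))$ with $\|u'-u\|\le\varepsilon$. The variational inequality for $u'$ yields

$$(\nabla J(u'),v-u')\ge-(\tau^{-1}+M)\,\varepsilon\,\|v-u'\|\qquad\text{for all }v\in K.\tag{3.3}$$

For small $\varepsilon$, this forces $u'=(x,\psi(x))$ for some $x\in Q$, since otherwise decreasing $s$ would violate (3.3). Now let $v$ approach $u'$ along the graph of $\psi$. By (3.2) and (3.3), the derivative of $F_\ell$ at $x/\rho$ in every feasible unit direction is at least $-C\varepsilon$. By (3.1), the residual of $F$ at $x/\rho$ is at most $C\varepsilon$.

The simulation works separately for each random seed, so it proves both assertions. ∎

## 4. Algorithms with inexact evaluations.

**4.1. Formulation of the result.** Since the directions of negative curvature depend on $u$, we describe them by several charts.

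*Definition 4.1.* A *$d$-atlas* consists of numbers $\mu,r>0$ and finitely many charts $(L_i,\pi_i)$, where $L_i\in\mathscr L(U,\mathbb R^d)$ and $\pi_i:U\to[0,\infty)$ has a Lipschitz gradient, such that:

- each function $J(u)+\pi_i(u)+\frac12|L_iu|^2$ is $\mu$-strongly convex on $\mathcal B$;
- for each $u\in\mathcal B$, some chart *fits* $u$, meaning that $\pi_i$ vanishes within distance $r$ of $u$.

**THEOREM 4.2.** *Let $J$ have a $d$-atlas with $d\ge4$. There are $c,C>0$ such that, for small $\varepsilon$ and $\delta\le c\varepsilon$, an $\varepsilon$-critical point is found*

*(a) by a deterministic algorithm with at most $C\varepsilon^{-p_d}\log(1/\varepsilon)$ evaluations (2.4);*

*(b) by a randomized algorithm that always succeeds, with at most $C\varepsilon^{-q_d}\log(1/\varepsilon)$ evaluations in expectation.*

The proof occupies subsections 4.2–4.4. We set $h=\varepsilon^{2/(d+1)}$ in case (a) and $h=\varepsilon^{4/(d+4)}$ in case (b). In both cases $\delta\le\varepsilon\le h^2\le h$.

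**4.2. Two subroutines.** Fix a cube $Q\subset\mathbb R^d$ containing all sets $L_i\mathcal B$. For $v=(i,x)$ with $x\in Q$, define

$$J_v(u):=J(u)+\pi_i(u)+\tfrac12|L_iu-x|^2,\qquad\Phi(v):=\min_KJ_v,$$

and let $u_v$ be the minimizer. Then $J\le J_v$, and strong convexity gives

$$\Phi(v)+\tfrac\mu2\|u-u_v\|^2\le J_v(u)\qquad\text{for all }u\in K.\tag{4.1}$$

**LEMMA 4.3** (Evaluating $\Phi$). *With $O(\log(1/\varepsilon))$ evaluations one obtains $\tilde u_v\in K$ and $\tilde\Phi(v)$ such that*

$$\|\tilde u_v-u_v\|\le h,\qquad|\tilde\Phi(v)-\Phi(v)|\le h^2,\qquad J_v(\tilde u_v)\le\tilde\Phi(v)+2h^2.\tag{4.2}$$

*Proof.* For a small fixed step size, the projected gradient map of $J_v$ is a contraction on $K$, uniformly in $v$. Start at $\tilde P(0)$. Each step is perturbed by $O(\delta)$, so after $O(\log(1/\varepsilon))$ steps the distance to $u_v$ is $O(c\varepsilon)$. Let $\tilde\Phi(v)$ be the computed value of $J_v$ at the last iterate. The functions $J_v$ are uniformly Lipschitz on $\mathcal B$, so (4.2) holds if $c$ is small. ∎

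**LEMMA 4.4** (Descent). *Starting from $u\in K$, with $O(h^2/\varepsilon^2)$ evaluations one obtains either an $\varepsilon$-critical point or a point $u^+\in K$ with $J(u^+)\le J(u)-10h^2$. In the second case, $u$ and $u^+$ are joined by a path in $K$ on which $J\le J(u)$.*

*Proof.* Let $t=\min\{1,\tau,1/M\}$ and $\varepsilon_1=t\varepsilon/(2\tau)$, and assume $\delta\le\varepsilon_1/24$. Iterate $w^{k+1}=\tilde P(w^k-t\tilde g(w^k))$ from $w^0=u$.

If $\|w^{k+1}-w^k\|\le\varepsilon_1$, the exact step of size $t$ from $w^k$ has length at most $\varepsilon_1+2\delta\le2\varepsilon_1$. The ratio of step length to step size is nonincreasing in the step size [8, Lem. 1.10]. Hence $\chi(w^k)\le\varepsilon$, and we stop.

Otherwise, consider the exact projections $b^{k+1}=P_K(w^k-t\tilde g(w^k))$, with $b^0=u$. They satisfy $\|b^k-w^k\|\le\delta$ and

$$b^{k+1}=P_K(b^k-t\nabla J(b^k)+e^k),\qquad\|e^k\|\le3\delta.$$

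The step $s=b^{k+1}-b^k$ has length at least $\varepsilon_1/2\ge12\delta$. The variational inequality therefore gives $t(\nabla J(b^k),s)\le-\frac34\|s\|^2$, and thus

$$J(b^k+\lambda s)\le J(b^k)-\lambda\|s\|^2/(4t)\qquad(0\le\lambda\le1).$$

After $k=\lceil176\,th^2/\varepsilon_1^2\rceil$ steps, the polygon through $b^0,\dots,b^k$ has descended by at least $11h^2$. Append the segment to $u^+=w^k$, along which $J$ changes by $O(\delta)\le h^2$. ∎

Both algorithms stop as soon as a descent returns an $\varepsilon$-critical point. In their descriptions we assume that this has not happened yet.

**4.3. The deterministic algorithm.** To *scan* a $(d-1)$-dimensional box $H\subset Q$ in chart $i$, subdivide it into boxes of diameter at most $h$ and apply Lemma 4.3 at all vertices. The function $\Phi(i,x)-\frac12|x|^2$ is an infimum of affine functions and hence concave. Write $x\in H$ as a convex combination of the vertices of its small box. Then one of these vertices has value at most $\Phi(i,x)+h^2/2$. Consequently,

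$$\Phi(i,\cdot)\ge\text{(smallest value computed in the scan)}-\tfrac32h^2\quad\text{on }H.\tag{4.3}$$

*Selecting a chart.* Partition $Q$ into congruent cubes of a fixed diameter $\rho$ with $32\rho^2\le\mu r^2$. Scan all their facets in all charts, and descend from the point $\tilde u_v$ with the smallest $\tilde\Phi(v)$. By (4.2) and (4.3), the result $u^0$ satisfies

$$\Phi\ge J(u^0)+6h^2\quad\text{on all these facets, in all charts.}\tag{4.4}$$

For any $u\in K$ and a chart $j$ fitting $u$, some point $x$ of a facet lies within distance $\rho$ of $L_ju$. Hence $J(u^0)\le\Phi(j,x)\le J(u)+\rho^2/2$. It follows that $\Phi\ge\inf_KJ\ge J(u^0)-\rho^2/2$ everywhere.

Fix a chart $i$ fitting $u^0$ and a cube $Q_0$ of the partition containing $L_iu^0$. For $x\in Q_0$ and $u\in K$,

$$J_{(i,x)}(u)\le J(u^0)+\rho^2/2\quad\Longrightarrow\quad\|u-u^0\|\le r/2.\tag{4.5}$$

Indeed, $u^0$ also satisfies the inequality on the left. By (4.1), both points lie within $\rho\sqrt{2/\mu}\le r/4$ of $u_{(i,x)}$.

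*Bisection.* As in [3], we now shrink a box. We maintain $u^k\in K$ and $Q_k\subset Q_0$ with

$$\pi_i(u^k)=0,\quad L_iu^k\in Q_k,\quad J(u^k)\le J(u^0),\quad\Phi(i,\cdot)\ge J(u^k)+6h^2\ \text{ on }\partial Q_k.\tag{4.6}$$

This holds for $k=0$ by (4.4). Bisect a longest side of $Q_k$ and scan the separating facet. Let $a$ be the minimum of $\tilde J(u^k)$ and the computed values. Let $(\hat u,\hat x)$ be the corresponding pair, which is either $(u^k,L_iu^k)$ or $(\tilde u_{(i,x)},x)$. Then

$$J_{(i,\hat x)}(\hat u)\le a+2h^2\le J(u^k)+3h^2.$$

Descend from $\hat u$ to obtain $u^{k+1}$.

Consider the following path of pairs $(u,x)$. First move $x$ along the segment from $\hat x$ to $L_i\hat u$, keeping $u=\hat u$. Then follow the descent path with $x=L_iu$. The inequality

$$J_{(i,x)}(u)\le J(u^k)+3h^2$$

holds on the first part, and it holds on the second part as long as $\|u-u^0\|\le r$. While it holds, $x$ cannot reach $\partial Q_k$ by (4.6). Since $3h^2\le\rho^2/2$ for small $\varepsilon$, (4.5) then gives $\|u-u^0\|\le r/2$. By continuity, these conclusions hold on the entire path. Thus $\pi_i(u^{k+1})=0$ and $L_iu^{k+1}\in Q_k$.

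Moreover, $J(u^{k+1})\le a-8h^2<J(u^k)$. Together with (4.3), this proves (4.6) for the half $Q_{k+1}$ that contains $L_iu^{k+1}$.

If $\operatorname{diam}Q_k\le h$, then $\Phi(i,\cdot)\le J(u^k)+h^2/2$ on $Q_k$, which contradicts (4.6). The algorithm therefore stops after $O(\log(1/h))$ descents. The facets shrink geometrically, so $O(h^{1-d})$ vertices are scanned in total. Since $h^{1-d}=h^2/\varepsilon^2=\varepsilon^{-p_d}$, Theorem 4.2 (a) follows. ∎

**4.4. The randomized algorithm.** We follow the sample-and-explore scheme of [9] and connect the charts through the points $\tilde u_v$. Let $\mathcal V$ consist of all pairs $(i,x)$, where $x$ is a vertex of a uniform grid on $Q$ with $O(h^{-d})$ cells of diameter at most $h$.

We say that $v=(i,x)\in\mathcal V$ *covers* $u\in K$ if $\pi_i(u)=0$ and $|L_iu-x|\le h$. Every $u\in K$ is covered by some $v$, and then (4.1) and (4.2) give

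$$\tilde\Phi(v)+\tfrac\mu2\|u-u_v\|^2\le J(u)+\tfrac32h^2.\tag{4.7}$$

Put $C_1=1+\sqrt{7/\mu}$ and $C_2=1+(C_1+1)\max_j\|L_j\|$. The *neighbors* of $v$ are the vertices $(j,x)\in\mathcal V$ with $|L_j\tilde u_v-x|\le C_2h$. There are $O(1)$ of them. The algorithm evaluates each vertex at most once and proceeds as follows.

1. Evaluate $m=\lceil h^{-d/2}\rceil$ independent uniform samples from $\mathcal V$. Let $a$ be the smallest computed value. Descend from the corresponding point to $u^0$, so that $J(u^0)\le a-8h^2$.
2. Call $v$ *low* if $\tilde\Phi(v)<a-2h^2$. Choose $v_0$ covering $u^0$, which is low by (4.7). Find the set $\mathcal E$ of vertices reachable from $v_0$ by passing repeatedly to low neighbors.
3. Let $v^*$ minimize $\tilde\Phi$ on $\mathcal E$, and descend from $\tilde u_{v^*}$.

Suppose that the last descent does not return an $\varepsilon$-critical point. Along its path,

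$$J\le\tilde\Phi(v^*)+2h^2\le\tilde\Phi(v_0)+2h^2\le a-\tfrac92h^2.$$

By (4.7), every vertex covering a point of the path is low.

We claim that all these vertices belong to $\mathcal E$. Those covering the initial point are neighbors of $v^*$. If a point $u$ of the path is covered by $v\in\mathcal E$, then (4.7) and $\tilde\Phi(v)\ge\tilde\Phi(v^*)$ give $\frac\mu2\|u-u_v\|^2\le\frac72h^2$. Hence $\|u-\tilde u_v\|\le C_1h$. Every vertex covering a point within distance $h$ of $u$ is then a neighbor of $v$. Moving along the path in steps of length at most $h$ proves the claim.

A vertex $v\in\mathcal E$ covering the endpoint now satisfies $\tilde\Phi(v)\le\tilde\Phi(v^*)-\frac{13}2h^2$, a contradiction. Thus the algorithm always succeeds.

By (4.2), the true value of a low vertex is smaller than the true value of every sample. The expected number of vertices with this property is at most

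$$\sum_{k=1}^{|\mathcal V|}\big(1-k/|\mathcal V|\big)^m\le\frac{|\mathcal V|}{m+1}=O(h^{-d/2}).$$

Since $h^{-d/2}=h^2/\varepsilon^2=\varepsilon^{-q_d}$, Theorem 4.2 (b) follows. ∎

**4.5. The exact local exponent.**

**COROLLARY 4.5.** *Let $J$ be $C^2$ near $\bar u$ with $g=\nabla J(\bar u)\ne0$. Suppose that the compression of $\nabla^2J(\bar u)$ to $g^\perp$ is boundedly invertible and that its negative spectral subspace has finite dimension $d$. Let $\mathcal B$ be a sufficiently small ball centered at $\bar u$. Then, up to constants and powers of $\log(1/\varepsilon)$, $N_{\rm det}(\varepsilon)$ equals $\varepsilon^{-p_d}$ if $d\ge4$, and $N_{\rm rand}(\varepsilon)$ equals $\varepsilon^{-q_d}$ if $d\ge6$.*

*Proof.* The lower bounds follow from Theorems 3.1 and 3.2.

For the upper bounds, choose $L\in\mathscr L(U,\mathbb R^d)$ such that $\nabla^2J(\bar u)+L^*L$ is coercive on $g^\perp$. By Young's inequality, adding $\lambda\,g\otimes g$ makes it coercive on $U$ for large $\lambda$, cf. [5]. The function

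$$J^\circ:=\tfrac3{4\lambda}\exp\big(\lambda(J-J(\bar u))\big)$$

has Hessian $\frac34(\nabla^2J(\bar u)+\lambda\,g\otimes g)$ at $\bar u$. On a small ball it therefore has a $d$-atlas with the single chart $(L,0)$. Its gradient there is $\nabla J$ times a factor in $[\frac12,1]$. By the step size monotonicity used in Lemma 4.4, an $\varepsilon/2$-critical point for $J^\circ$ is $\varepsilon$-critical for $J$. Apply Theorem 4.2 to $J^\circ$. ∎

## 5. Application to the model problem.

From now on, $J$ is given by (2.2). Let $\nu_-(u)$ and $\nu_0(u)$ be the numbers of negative and of nonpositive eigenvalues of $\nabla^2J(u)$. Let $d_-$ and $d_0$ be their maxima over $\mathcal B$, which are finite by Lemma 2.2.

**PROPOSITION 5.1.** *The objective $J$ has a $d$-atlas for every $d\ge\max\{d_0,1\}$.*

*Proof.* The $(d+1)$st min-max value of $\gamma I+T_u$ is positive and depends continuously on $T_u$. By Lemma 2.2, it is at least $3\mu$ on $\mathcal B$ for some $\mu\in(0,\gamma/3]$. Choose $\Lambda\ge\max_{\mathcal B}\|T_u\|$.

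There are a finite-rank orthogonal projection $\Pi$ and $r>0$ such that, for $u,u'\in\mathcal B$,

$$\|T_u-\Pi T_u\Pi\|\le\mu,\qquad\|\Pi(u-u')\|\le5r\ \Longrightarrow\ \|T_u-T_{u'}\|\le\mu.\tag{5.1}$$

To see this, let finite-rank projections $\Pi_k$ increase strongly to $I$. The first property holds for large $k$ because $\{T_u\}$ is a compact set of compact operators. If the second failed with $r=1/k$ for infinitely many $k$, the violating pairs would satisfy $u_k-u_k'\rightharpoonup0$. Passing to a weakly convergent subsequence would contradict Lemma 2.2.

Choose finitely many $u_i\in\mathcal B$ such that the points $\Pi u_i$ form an $r$-net of $\Pi\mathcal B$. The spectral projection $E_i$ of $\nabla^2J(u_i)$ for $(-\infty,3\mu)$ has rank at most $d$. Choose $L_i$ with $L_i^*L_i=\Lambda E_i$, and put

$$\pi_i(u):=\Lambda\big(\|\Pi(u-u_i)\|-2r\big)_+^2.$$

The function $\pi_i$ is convex, and chart $i$ fits every $u$ with $\|\Pi(u-u_i)\|\le r$.

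We have $\nabla^2J(u_i)+\Lambda E_i\succeq3\mu I$. Where $\|\Pi(u-u_i)\|<5r$, (5.1) therefore gives $\nabla^2J(u)+L_i^*L_i\succeq2\mu I$. Where $\|\Pi(u-u_i)\|>4r$, we have $\nabla^2\pi_i(u)\succeq\Lambda\Pi$ and $\nabla^2J(u)+\Lambda\Pi\succeq(\gamma-\mu)I$. These two relatively open sets cover $\mathcal B$, which proves the required strong convexity. ∎

**PROPOSITION 5.2.** *As $\gamma\to0$, both $\gamma^{n/4}\nu_-(u)$ and $\gamma^{n/4}\nu_0(u)$ converge to $c_n\int_\Omega\kappa^{-n/2}(V_u)_-^{n/4}dx$, uniformly in $u\in\mathcal B$.*

*Proof.* See Appendix A. ∎

**THEOREM 5.3.** *Consider the model problem on a fixed ball $\mathcal B$, with $W$ from (1.1).*

*(a) For every $\gamma>0$ and $d=\max\{d_0,4\}$, we have $\theta_{\rm det}\le p_d<2$ and $\theta_{\rm rand}\le q_d<2$. These bounds are achieved with errors $\delta\le c\varepsilon$ in (2.4).*

*(b) If $d_-\ge7$, then $\theta_{\rm det}\ge p_{d_--1}$ and $\theta_{\rm rand}\ge q_{d_--1}$.*

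*(c) If $W>0$, then (1.2) holds. If $W=0$, then $N_{\rm det}(\varepsilon)=O(\log(1/\varepsilon))$ for every $\gamma>0$.*

*Proof.* Part (a) combines Proposition 5.1 with Theorem 4.2.

For (b), continuity gives a nonempty open subset of $\mathcal B$ on which $\nabla^2J$ has $d_-$ negative eigenvalues. The gradient cannot vanish identically there. At a point where it is nonzero, the negative subspace meets $(\nabla J)^\perp$ in dimension at least $d_--1$. Now apply Theorems 3.1 and 3.2.

For (c), Proposition 5.2 shows that $\gamma^{n/4}d_-$ and $\gamma^{n/4}d_0$ both tend to $W$. If $W>0$ and $\gamma$ is small, (a) and (b) give

$$\frac4{d_0+1}\le2-\theta_{\rm det}\le\frac4{d_-},\qquad\frac8{d_0+4}\le2-\theta_{\rm rand}\le\frac8{d_-+3},$$

which proves (1.2). If $W=0$, then $V_u\ge0$ for all $u\in\mathcal B$. By (2.3), $J$ is strongly convex on $\mathcal B$, and the projected gradient method converges linearly. ∎

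The experiments in [6] use the cubic nonlinearity. For it, the case $W>0$ occurs for all data.

**PROPOSITION 5.4.** *Let $\varphi(t)=t^3$. For all $\Omega$, $\kappa$, $f$, and $\hat q$ as in subsection 2.1, we have $W>0$ on every sufficiently large ball centered at 0.*

*Proof.* Let $Ae=\lambda_1e$ be the first eigenpair, with $\|e\|=1$. Choose $t$ with $t(\hat q,e)\le0$ and $t^2>\lambda_1|\Omega|/3$. Since $e$ is bounded, $y=te$ is the state for the control $u=\lambda_1y+y^3-f\in L^2(\Omega)$. Testing the adjoint equation with $y$ gives

$$\int_\Omega(\lambda_1+3y^2)\,yz_u\,dx=(\hat q-y,y)\le-t^2.$$

If $V_u=1+6yz_u$ were nonnegative, the left-hand side would be at least $-\lambda_1|\Omega|/6-t^2/2>-t^2$. Hence the continuous function $V_u$ is negative somewhere, and $W>0$ whenever $u\in\mathcal B$. ∎

*Remark 5.5.*

- In [6], errors are known only up to fixed unknown factors. Requesting the tolerance $\varepsilon/\log(1/\varepsilon)$ ensures $\delta\le c\varepsilon$ for small $\varepsilon$, so the exponents are the same in that setting.
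- In (1.2), the limit $\varepsilon\to0$ is taken first. The algorithms require an atlas, and their constants depend on $\gamma$. They establish sharpness and are not proposed as practical solvers.
- The hard feasible sets depend on $\varepsilon$ and are not boxes. The lower bound does not restrict methods that exploit an explicit description of $K$, such as the semismooth Newton solver used for the pointwise bound in [6].

## Appendix A. Proof of Proposition 5.2.

For a compact self-adjoint operator $X$, let $\mathfrak n(t,X)$ count its eigenvalues larger than $t>0$. We use Weyl's inequality $\mathfrak n(s+t,X+Y)\le\mathfrak n(s,X)+\mathfrak n(t,Y)$. We also use the weighted Weyl law for measurable coefficients, due to Birman and Solomyak [2]: for $0\le a\in L^\infty(\Omega)$ and $X_a:=aA^{-1}a$,

$$\lim_{t\to0}t^{n/2}\,\mathfrak n(t,X_a)=c_n\int_\Omega a^n\kappa^{-n/2}\,dx.\tag{A.1}$$

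Let $\mathcal S_\beta$ be the class of operators on $L^2(\Omega)$ with singular values $s_j=O(j^{-\beta/n})$. It is closed under sums and under multiplication by bounded operators, and $\mathcal S_\beta\mathcal S_{\beta'}\subset\mathcal S_{\beta+\beta'}$. By (A.1), $A^{-1/2}\in\mathcal S_1$.

Since $0\preceq G_u\preceq A^{-1}$ and $G_u-A^{-1}=-A^{-1}\varphi'(y_u)G_u$, we have

$$T_u-A^{-1}V_uA^{-1}\in\mathcal S_6\quad\text{uniformly in }u\in\mathcal B.\tag{A.2}$$

Let $a$ be Lipschitz, and put $Z=\kappa\nabla a\cdot\nabla A^{-1}$. Then $Z\in\mathcal S_1$ because $\nabla A^{-1/2}$ is bounded. For $v=A^{-1}g$ and $v'=A^{-1}g'$, the weak formulation gives

$$\big((aA^{-1}-A^{-1}a)g,g'\big)=\int_\Omega\kappa\nabla a\cdot(v\nabla v'-v'\nabla v)\,dx.$$

Thus $aA^{-1}-A^{-1}a=Z^*A^{-1}-A^{-1}Z\in\mathcal S_3$. Commuting twice yields

$$A^{-1}a^4A^{-1}-X_a^2\in\mathcal S_5.\tag{A.3}$$

Fix $\eta\in(0,1/16)$. Approximate the signed fourth root of $-V_u$ uniformly by a polynomial, and let $a$ and $b$ be the positive and negative parts of this polynomial. By Lemma 2.2, finitely many such pairs suffice to achieve

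$$\|V_u+a^4-b^4\|_\infty\le\eta$$

for every $u\in\mathcal B$. By (A.2) and (A.3), we can write $-T_u=X_a^2-X_b^2+E_u$. Here $E_u$ is the sum of an operator with $s_j\le C\eta j^{-4/n}$ and one with $s_j\le C_\eta j^{-5/n}$. Consequently,

$$\mathfrak n(t,\pm E_u)\le C(\eta/t)^{n/4}+C_\eta t^{-n/5},\tag{A.4}$$

with constants independent of $u$ and $\gamma$, and with $C$ independent of $\eta$.

Since $ab=0$, we have $X_aX_b=0$ and hence $\mathfrak n(t,X_a^2-X_b^2)=\mathfrak n(t,X_a^2)$. Moreover, $\nu_-(u)=\mathfrak n(\gamma,-T_u)$ and $\nu_0(u)\le\mathfrak n((1-\sqrt\eta)\gamma,-T_u)$. Weyl's inequality gives

$$\begin{aligned}\nu_-(u)&\ge\mathfrak n\big((1+\sqrt\eta)\gamma,X_a^2\big)-\mathfrak n(\sqrt\eta\,\gamma,-E_u),\\ \nu_0(u)&\le\mathfrak n\big((1-2\sqrt\eta)\gamma,X_a^2\big)+\mathfrak n(\sqrt\eta\,\gamma,E_u).\end{aligned}$$

Multiply by $\gamma^{n/4}$ and let $\gamma\to0$. By (A.4), the terms containing $E_u$ contribute at most $C\eta^{n/8}$. By (A.1), the other two terms tend to $(1+O(\sqrt\eta))\,c_n\int_\Omega a^n\kappa^{-n/2}dx$. The convergence is uniform in $u$ because only finitely many functions $a$ occur. Finally, $|a^4-(V_u)_-|\le\eta$ implies $|a^n-(V_u)_-^{n/4}|\le\eta^{n/4}$. Since $\nu_-\le\nu_0$, letting $\eta\to0$ completes the proof. ∎
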